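# Filtering with Truncated Weights: The Exact Bias of Kernel Bayes' Rule with Analytic Kernels

Claude

*Autonomous unpublished manuscript*

**Keywords:** state-space models, kernel mean embeddings, resampling, equivalent kernels

## Abstract

Kernel Bayes' Rule represents a posterior by a sample with signed weights. A simple way to turn this into a probability distribution is to delete the negative weights and renormalize. This paper determines the limit of a filter that resamples in this way. For the Gaussian kernel and observations in $\mathbb R^d$, $d\ge2$, the limit is not the Bayes filter. It conditions on a random observation $z$ with density proportional to $\sqrt{q(z)}\,|z-y|^{-(d+1)/2}$, where $y$ is the actual observation and $q$ is its predictive density. This law does not depend on the bandwidth. We prove it for Lipschitz densities with a polynomial lower bound and for isotropic Gaussian densities. Among smooth radial kernels with regular spectra, truncation fails exactly when the kernel is analytic and $d\ge2$. Raising the equivalent kernel to a power $\alpha\in[1,2]$ then restores consistency exactly when $\alpha\ge2d/(d+1)$. The main tool is an asymptotic formula for the equivalent kernel of ridge regression away from the diagonal, under a non-uniform design.

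## 1 Introduction

Kernel Monte Carlo Filter (KMCF) of Kanagawa et al. (2016) estimates hidden states when the observation model is known only through examples of state-observation pairs. Its correction step, Kernel Bayes' Rule (KBR), gives each example a weight. Some weights are negative, so multinomial resampling cannot be applied directly.

Kanagawa et al. resolve this by Kernel Herding. They also try a cheaper alternative, called Res-Trunc, which truncates the negative weights and then resamples as a particle filter does. They note that it has no guarantee, and it performs poorly on artificially constructed weights in their Section 6.1.

That experiment does not tell us what happens to the weights that KBR actually produces. Truncation could be harmless for them even if the negative mass is large. If the weights concentrate on examples whose observations are close to the test observation, then so do their positive parts. We therefore ask: *what does the truncated filter converge to?*

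**The limit of truncation.** Let $y\in\mathbb R^d$ be the observation, $q$ its predictive density, and $\pi(\cdot\,|z)$ the true posterior given an observation $z$. For the Gaussian kernel and $d\ge2$, under the assumptions of Section 4, the truncated posterior converges to
$$
\int\pi(\cdot\,|z)\,\nu(dz),\qquad \nu(dz)\propto\frac{\sqrt{q(z)}}{|z-y|^{(d+1)/2}}\,dz. \tag{1}
$$
Neither more data nor a different fixed bandwidth removes this bias. Our analysis has the following parts:

- We find the long-range behavior of the weights for analytic kernels (Section 5.1). Their amplitude at $z$ depends on the design only through $q(z)/q(y)$.
- We show that analyticity is the dividing line for truncation, and give a repair with a sharp exponent (Section 5.2).
- We identify the limit of the whole filter, allowing polynomially decaying regularization constants (Section 5.3).
- We show that in a linear Gaussian model, at the predicted observation, the truncated update achieves exactly a fraction $1/d$ of the correct variance reduction (Section 6).

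Section 2 discusses earlier work, Section 3 recalls KBR, and Section 4 defines the filter. The theorems are proved in the Appendix.

## 2 Related work

Several methods modify the weights of a kernel mean estimator so that they behave like probabilities. Grünewälder et al. (2012) divide the weights by their $\ell_1$ norm and prove consistency on finite spaces. Nishiyama et al. (2012) truncate and renormalize weights, including posterior weights, to obtain a monotone and contractive Bellman operator.

KBR has two stages, and the existing analyses of truncation on continuous observation spaces concern the first, which estimates a density ratio. Song et al. (2016) prove consistency of first-stage truncation for finitely many states. Xu et al. (2022) obtain rates on general spaces. In both works the final weights remain signed. We study truncation of the final weights, for their estimator as well as the original one of Fukumizu et al. (2013).

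The continuum limit of regression weights is the *equivalent kernel* (Silverman, 1984). The closest work to Theorem 1 is that of Sollich and Williams (2005). They approximate the equivalent kernel of the Gaussian kernel by a Bessel function for uniform designs, and discuss the non-uniform case. To our knowledge, the amplitude at fixed distance for a general design, and the limit (1), have not been obtained before.

**Related settings.** Our proofs adapt several classical ideas. Factorizing a weight by an outer function is Szegő's (1975) method for orthogonal polynomials. Widom (1960) reduced a multivariate Wiener–Hopf problem to problems on lines. For Gaussian designs we use the Hermite diagonalization of Zhu et al. (1998). Asymptotics of Hermite spectral functions are well studied (Karadzhov, 1995), and we prove the form that we need. The exponent $2d/(d+1)$ is familiar from spherical Fourier summation (Herz, 1954), and squaring a reproducing kernel to localize it goes back to Nevai (1979).

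Johno et al. (2015) describe a different failure of KBR, which occurs when regularization is removed at a fixed sample size. See also Karvonen and Oates (2026) for a general case against the Gaussian kernel.

## 3 Kernel Bayes' Rule

### 3.1 Weights

Let $\mathcal X$ be a measurable state space with kernel $k_{\mathcal X}$ and reproducing kernel Hilbert space (RKHS) $\mathcal H_{\mathcal X}$. Let $k$ be a kernel on $\mathbb R^d$ with RKHS $\mathcal H$, which we complexify when needed. The examples $(X_j,Y_j)_{j=1}^n$ are i.i.d. from $P_X(dx)\,p(y|x)\,dy$, with Gram matrices $G_X$ and $G_Y$.

Given an estimate $\hat m_\pi$ of the prior kernel mean, an observation $y$, and constants $\varepsilon,\lambda>0$, KBR computes
$$
\mu=(G_X+n\varepsilon I)^{-1}(\hat m_\pi(X_j))_j,\qquad 
w=\Lambda G_Y\big((\Lambda G_Y)^2+\lambda^2I\big)^{-1}\Lambda\mathbf k_Y,
$$
where $\Lambda=\operatorname{diag}(\mu)$ and $\mathbf k_Y=(k(y,Y_j))_j$. Here $\lambda^2$ is the constant $\delta$ of Kanagawa et al. We label this version $\kappa=2$. The version of Song et al. and Xu et al., labeled $\kappa=1$, replaces $\mu$ by its positive part and uses $w=(\Lambda G_Y+\lambda I)^{-1}\Lambda\mathbf k_Y$.

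### 3.2 Equivalent kernel

Put $\zeta=1$ if $\kappa=1$ and $\zeta=i$ if $\kappa=2$. Let $S:\mathcal H\to\mathbb R^n$ be evaluation at $Y_1,\dots,Y_n$, and let $C_n=S^*\Lambda S$. Since $\Lambda SC_n=\Lambda G_Y\Lambda S$ and $t/(t^2+\lambda^2)=\operatorname{Re}(t+i\lambda)^{-1}$, both versions satisfy
$$
w_j=\mu_jf_n(Y_j),\qquad f_n=\operatorname{Re}f_n^\zeta,\qquad f_n^\zeta=(C_n+\zeta\lambda)^{-1}k(\cdot,y).
$$
The operator $C_n$ estimates $C_q=\int k(\cdot,z)\otimes k(\cdot,z)\,q(z)\,dz$, where $q$ is the predictive density. The **equivalent kernel** of $q$ at $y$ is
$$
f_\lambda=\operatorname{Re}f_\lambda^\zeta,\qquad f_\lambda^\zeta=(C_q+\zeta\lambda)^{-1}k(\cdot,y).
$$
For $\kappa=1$ this is the equivalent kernel of ordinary kernel ridge regression.

## 4 The truncated filter

### 4.1 Notation and problem setup

We write $u_\pm=\max(\pm u,0)$ and $d'=(d-1)/2$.

**Assumption 1.** The observation kernel is
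$$
k(z,z')=(2\pi)^{-d}\int e^{i\xi\cdot(z-z')}e^{-\psi(|\xi|)}\,d\xi,
$$
with an absolutely convergent integral. The function $\psi$ is $C^1$ on $(0,\infty)$ and bounded above near $0$, and $\psi'(\rho)\to\beta\in[0,\infty]$ as $\rho\to\infty$. If $\beta=0$, we also require that $\psi(|\xi|)$ is smooth on $\mathbb R^d$, that $\rho\psi'(\rho)\to\infty$, and that $\psi^{(l+1)}(\rho)=O(\psi'(\rho)/\rho^l)$ for each $l\ge1$.

All these kernels are infinitely differentiable, and they are real analytic exactly when $\beta>0$. Gaussian kernels have $\beta=\infty$. Inverse multiquadrics $(c^2+|z-z'|^2)^{-a}$ have $\beta=c$. The choice $\psi(\rho)=(1+\rho^2)^{a/2}$ with $0<a<1$ gives $\beta=0$.

Fix $c_0,C_0,m_0>0$. Let $\mathcal Q$ be the class of $C_0$-Lipschitz probability densities with
$$
c_0(1+|z|)^{-m_0}\le q(z)\le C_0 .
$$

**Assumption 2.** $p(\cdot\,|x)\in\mathcal Q$ for every $x$.

Any uniformly bounded and uniformly Lipschitz observation model satisfies this once it is mixed with an arbitrarily small proportion of Student-$t$ outliers.

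**Assumption 3.** The kernel $k_{\mathcal X}$ is bounded and measurable, and $\mathcal H_{\mathcal X}$ is separable. With respect to $P_X$, the initial law has a density $v$ and the transition model has a jointly measurable density $K(x,x')$. The functions $v$ and $K(x,\cdot)$, $x\in\mathcal X$, lie in a bounded subset of $\mathcal H_{\mathcal X}$.

### 4.2 Algorithm

Fix $\alpha\in[1,2]$. At each time $t$ the filter performs three steps.

**1. Prediction step.** At $t=1$, draw $n$ independent particles from the initial law. At later times, move the resampled particles independently by the transition model. Let $\hat m_\pi$ be their empirical kernel mean.

**2. Correction step.** Compute $\mu$ and $w$ as in Section 3.1, with $y=y_t$.

**3. Resampling step.** Draw $n$ independent particles from
$$
\pi_{t,n}\propto\sum_{j:\,w_j>0}w_j\,|w_j/\mu_j|^{\alpha-1}\,\delta_{X_j}. \tag{2}
$$
If no weight is positive, use uniform weights.

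The case $\alpha=1$ is KMCF with Res-Trunc applied to the KBR weights. Larger $\alpha$ is our repair, and it costs $O(n)$ additional operations.

## 5 Theoretical analysis

We first study the equivalent kernel $f_\lambda$ of a density $q_\lambda$ at a fixed point $y$, as $\lambda\to0$ along a sequence. The density may vary with $\lambda$, as it does in a filter. We consider two cases:

- **(H)** Assumption 1 holds, $q_\lambda,q\in\mathcal Q$, and $q_\lambda\to q$ pointwise.
- **(G)** The kernel is Gaussian, and $q_\lambda=q$ is a Gaussian density with covariance $\sigma^2I_d$.

In case (H), define the cutoff frequency $R\to\infty$ by $e^{-\psi(R)}=\lambda$. In case (G), $R\asymp\sqrt{\log(1/\lambda)}$ is defined in Appendix A.5.

### 5.1 Asymptotics of the equivalent kernel

For $r>0$, let
$$
A(r)=\frac{(2\pi r)^{-d'}}{\kappa\beta\sinh(\pi r/(\kappa\beta))}\quad(0<\beta<\infty),\qquad 
A(r)=\frac{(2\pi r)^{-d'}}{\pi r}\quad(\beta=\infty).
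$$

**Theorem 1.** *Assume (H) with $\beta>0$, or (G). There is a measurable real function $\phi$, independent of $\lambda$, such that with $r=|z-y|$,*
$$
R^{-d'}\sqrt{q(y)q_\lambda(z)}\;f_\lambda(z)=A(r)\sin\big(Rr+\phi(z)\big)+e_\lambda(z)+e'_\lambda(z). \tag{3}
$$
*Here $e_\lambda\to0$ in $L^2(\mathbb R^d)$, while $e'_\lambda\to0$ pointwise on $z\neq y$ and $|e'_\lambda(z)|\le Cr^{-(d+1)/2}$.*

The weight density $q_\lambda f_\lambda$ thus oscillates with amplitude $R^{d'}\sqrt{q(z)/q(y)}\,A(r)$. In case (H), the other values of $q$ enter only through the phase, which is a conjugate function of $\log q$ along the line through $y$ and $z$. For $d\ge2$ the amplitude diverges at every fixed distance from $y$. The signed estimator discards distant examples only by cancellation.

### 5.2 Effect of truncation

Truncation removes this cancellation. Define the probability measure
$$
\nu_{q,y}(dz)\propto q(z)^{1-\alpha/2}A(|z-y|)^\alpha\,dz\qquad\text{if }\ \beta>0\ \text{ and }\ \alpha<\frac{2d}{d+1}, \tag{4}
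$$
and put $\nu_{q,y}=\delta_y$ otherwise.

**Theorem 2.** *Assume (H) or (G), and let $\alpha\in[1,2]$. For small $\lambda$, the mass of $(f_\lambda)_+^\alpha q_\lambda\,dz$ is bounded away from zero. After normalization, this measure converges weakly to $\nu_{q,y}$.*

*If $\alpha=1$, $\beta>0$ and $d\ge2$, the normalized negative part has the same limit, and*
$$
\int(f_\lambda)_\pm\,q_\lambda\,dz\sim\frac{R^{d'}}{\pi\sqrt{q(y)}}\int\sqrt{q(z)}\,A(|z-y|)\,dz. \tag{5}
$$

For $\alpha=1$, the condition in (4) says that the kernel is analytic and $d\ge2$. For the Gaussian kernel we obtain (1), and the negative mass grows like $(\log(1/\lambda))^{(d-1)/4}$. Since the positive and negative parts have the same asymptotics, dividing the signed weights by their $\ell_1$ norm does not help: the resulting population estimate tends to zero.

### 5.3 Limit of the overall procedure

For a prior $\pi$, write $q_\pi=\int p(\cdot\,|x)\pi(dx)$ and $\pi(dx|z)=p(z|x)\pi(dx)/q_\pi(z)$. Starting from the initial law $\pi_1$, define
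$$
\pi_t^\dagger=\int\pi_t(\cdot\,|z)\,\nu_{q_{\pi_t},y_t}(dz),\qquad 
\pi_{t+1}(dx')=\Big(\int K(x,x')\,\pi_t^\dagger(dx)\Big)P_X(dx'). \tag{6}
$$
When $\nu_{q,y}=\delta_y$, this is the Bayes filter.

**Theorem 3.** *Let Assumptions 1–3 hold. Suppose that $\lambda_n\to0$ and*
$$
\eta_n:=\sqrt{\varepsilon_n}+(n\varepsilon_n)^{-1/2}=O(\lambda_n^{1+\theta})\quad\text{for some }\theta>0 .
$$
*Then for every observation sequence, every $t$, and every bounded measurable $\varphi$,*
$$
\int\varphi\,d\pi_{t,n}\to\int\varphi\,d\pi_t^\dagger\quad\text{in probability.}
$$
*For $t=1$ and a Gaussian kernel $k$, Assumption 2 may be replaced by the following: $(x_1,y_1)$ is nondegenerate Gaussian and $y_1$ has covariance $\sigma^2I_d$.*

For example, one may take $\varepsilon_n=n^{-1/2}$ and $\lambda_n^2=n^{-b}$ with $0<b<1/2$, or let $\lambda_n$ decay more slowly.

**Corollary 1.** *In the setting of Theorem 3:*

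1. *The filter is consistent if $\beta=0$ or $\alpha\ge2d/(d+1)$. In particular, $\alpha=2$ always works.*
2. *Suppose that $\beta>0$ and $\alpha<2d/(d+1)$, and that $q=q_{\pi_1}$ satisfies $\int q^{1-\alpha/2}<\infty$. Unless $x_1$ and $y_1$ are independent, $\pi_1^\dagger$ differs from the true posterior for a set of $y_1$ of positive probability.*

*Proof.* The first statement follows from (6). For the second, choose a bounded $\varphi$ such that $\bar\varphi(z)=\int\varphi\,d\pi_1(\cdot\,|z)$ is not almost everywhere constant. The measure
$$
M(dy,dz)=(q(y)q(z))^{1-\alpha/2}A(|z-y|)^\alpha\,dy\,dz
$$
is symmetric and has a positive density. It is finite, because $A^\alpha$ is integrable near the origin and bounded elsewhere. If $\int\bar\varphi\,d\nu_{q,y}=\bar\varphi(y)$ for almost every $y$, then
$$
\iint(\bar\varphi(y)-\bar\varphi(z))^2\,dM=2\iint\bar\varphi(y)(\bar\varphi(y)-\bar\varphi(z))\,dM=0,
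$$
which is a contradiction. ∎

For plain truncation the integrability condition is $\int\sqrt q<\infty$. It holds whenever $q$ has a moment of order greater than $d$.

## 6 A linear Gaussian example

Let $(x_1,y_1)$ be centered, nondegenerate and Gaussian, with $y_1\sim N(0,\sigma^2I_d)$. The posterior given $z$ is $N(Gz,\Sigma_{\rm post})$ for some matrix $G$, and $\Sigma_{\rm prior}=\Sigma_{\rm post}+\sigma^2GG^T$. The condition on the initial law in Assumption 3 holds, for instance, if $P_X=\pi_1$ and $k_{\mathcal X}$ is a Gaussian kernel plus a constant.

Take any Gaussian kernel $k$, $\alpha=1$, $d\ge2$ and $y_1=0$. The law (1) is rotation invariant, with radial density proportional to $r^{(d-3)/2}e^{-r^2/(4\sigma^2)}$. Hence $|z|^2/(4\sigma^2)$ is Gamma distributed with shape $(d-1)/4$, and $z$ has covariance $(1-1/d)\sigma^2I_d$. It follows that
$$
\operatorname{Cov}(\pi_1^\dagger)=\frac1d\,\Sigma_{\rm post}+\Big(1-\frac1d\Big)\Sigma_{\rm prior}. \tag{7}
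$$
The formula also holds for $d=1$, where truncation is consistent. With ten-dimensional observations, nine tenths of the variance reduction is lost, however accurate the sensor is. The untruncated weights are consistent in this same example (Appendix C), so the loss is due to truncation alone.

## 7 Conclusions and future work

We have identified the limit of the truncated Kernel Monte Carlo Filter. With an analytic kernel and at least two observation coordinates, it applies Bayes' rule to a randomly displaced observation. This gives a theoretical reason for the decision of Kanagawa et al. to avoid truncation. Multinomial resampling becomes consistent if one uses (2) with $\alpha=2$, or a non-analytic kernel satisfying Assumption 1.

Our results are asymptotic and give no rate. Since $R$ grows at most logarithmically for analytic kernels, the limit may be approached slowly. Apart from the isotropic Gaussian case, where we treat one update, we have not covered light-tailed or compactly supported predictive densities. It remains open what replaces (3) for those densities.

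## Appendix

Constants $C,c>0$ do not depend on $\lambda$. We write $\hat u(\xi)=\int e^{-i\xi\cdot z}u(z)\,dz$, denote the inverse transform by $\check u$, and let $B(D)$ be the Fourier multiplier with symbol $B$. In case (H) we translate so that $y=0$, which changes only the constants of $\mathcal Q$.

Let $\mathcal D_\rho$ be the inverse transform of $1_{\{|\xi|<\rho\}}$. It equals $(2\pi)^{-d/2}(\rho/r)^{d/2}J_{d/2}(\rho r)$ with $r=|z|$. The standard Bessel estimates give, as $\rho\to\infty$,
$$
\rho^{-d'}\mathcal D_\rho(z)=\frac{(2\pi r)^{-d'}}{\pi r}\sin\Big(\rho r-\frac{\pi d'}2\Big)+o(1),
\qquad |\mathcal D_\rho(z)|\le C\rho^{d'}r^{-d'-1}. \tag{8}
$$
The inequality holds for all $\rho>0$.

## A Proof of Theorem 1

In case (H), we solve a model problem exactly on each line through $y$. We assemble these solutions into an approximate solution on $\mathbb R^d$ and apply a stability estimate.

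### A.1 Stability

Put $a(\xi)=\lambda e^{\psi(|\xi|)}$ and
$$
\|u\|_*^2=\int q_\lambda|u|^2+\lambda\|u\|_{\mathcal H}^2,\qquad 
\lambda\|u\|_{\mathcal H}^2=(2\pi)^{-d}\int a|\hat u|^2 .
$$
The form $\mathcal E(u,u')=\int q_\lambda u\overline{u'}+\zeta\lambda\langle u,u'\rangle_{\mathcal H}$ satisfies
$$
\|u\|_*^2\le\sqrt2\,|\mathcal E(u,u)|,\qquad \mathcal E(f_\lambda^\zeta,u)=\overline{u(y)}. \tag{9}
$$

**Lemma A1.** *Let $y=0$ and $\tilde f\in\mathcal H$. Let $\tilde w\in L^1$, or $\tilde w\in L^2$ if $\mathcal H\subset L^2$. Then*
$$
\|f_\lambda^\zeta-\tilde f\|_*\le\sqrt2\,\big\|q_\lambda^{-1/2}(q_\lambda\tilde f-\tilde w)\big\|_2+\sqrt2\,\big\|a^{-1/2}(1-\hat{\tilde w})-\zeta a^{1/2}\hat{\tilde f}\big\|_2 .
$$

*Proof.* For $u=f_\lambda^\zeta-\tilde f$, Fourier inversion and (9) give
$$
\mathcal E(u,u)=\int(\tilde w-q_\lambda\tilde f)\,\bar u+(2\pi)^{-d}\int\big(1-\hat{\tilde w}-\zeta a\hat{\tilde f}\big)\,\overline{\hat u}.
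$$
Apply the Cauchy–Schwarz inequality to each term. ∎

### A.2 From lines to $\mathbb R^d$

Let $Z=S^{d-1}\times\mathbb R$. Fourier transforms on $Z$ act on the second variable. For a function $m$ on $Z$, let $L_Rm$ be the function on $\mathbb R^d$ with Fourier transform $m(\xi/|\xi|,|\xi|-R)$. For $b$ on $Z$ and $r>0$, put
$$
W_Rb(r\omega)=(2\pi r)^{-d'}\big[e^{i\Theta}b(\omega,r)+e^{-i\Theta}b(-\omega,-r)\big],\qquad\Theta=Rr-\pi d'/2 .
$$
In polar coordinates, $\|W_Rb\|_2\le C\|b\|_{L^2(Z)}$. Put $Q(\omega,r)=q(r\omega)$. Then $W_R(Q^sb)=q^sW_Rb$ for every real $s$.

Fix smooth functions $\chi_1,\chi_2$ on $\mathbb R$. Let $\chi_1$ equal $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$, and let $\chi_2(s)=\chi_1(s-1)$. For $r\ne0$, their inverse transforms are the functions $\check\chi_l(r)=i(\chi_l')^\vee(r)/r$.

**Lemma A2.** *For $m\in C_c^\infty(Z)$, we have $R^{-d'}L_Rm-W_R\check m\to0$ at every $z\neq0$. Moreover, for every $N$ and all large $R$,*
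$$
R^{-d'}|L_Rm(z)|\le C_N\,r^{-d'}(1+r)^{-N}.
$$
*The same holds for $m=\chi_l$, with an additional factor $1/r$ in the bound.*

*Proof.* Stationary phase (Hörmander, 1990, Theorem 7.7.5) gives
$$
\int_{S^{d-1}}e^{it\omega\cdot\omega'}u(\omega')\,d\omega'=\Big(\frac{2\pi}t\Big)^{d'}\sum_\pm e^{\pm i(t-\pi d'/2)}u(\pm\omega)+O(t^{-d'-1}),
$$
uniformly over bounded sets of smooth $u$. For $d=1$ this is exact. Apply it with $t=(R+s)r$ and integrate against $(2\pi)^{-d}(R+s)^{d-1}ds$. This proves the limit and the bound for $N=0$.

Multiplying $L_Rm$ by the coordinate $z_j$ replaces $m$ by $i\omega_j\partial_sm+i(R+s)^{-1}(\nabla_\omega m)_j$. These functions form a bounded family in $C_c^\infty(Z)$, so iteration gives every $N$. For $\chi_l$, use $z_jL_R\chi_l=L_R(i\omega_j\chi_l')$, multiply by $z_j/r^2$, and sum over $j$. ∎

### A.3 The problem on a line

Put $q_0=q(0)$ and
$$
g_0(w)=\frac{\zeta^{-iw/\beta}}{2i\beta\sinh(\pi w/\beta)}\quad(\beta<\infty),\qquad g_0(w)=\frac1{2\pi iw}\quad(\beta=\infty),
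$$
using the principal logarithm of $\zeta$.

**Lemma A3.** *There is a continuous real function $V$ on $Z$, with $V(-\omega,-r)=-V(\omega,r)$, for which the following holds. Define*
$$
g=\frac{g_0\,e^{iV}}{\sqrt{q_0Q}},\qquad b_1=g-\frac{\check\chi_1}{q_0},\qquad b_2=Qg-\check\chi_2 .
$$
*Then $Q^{1/2}b_1$ and $Q^{-1/2}b_2$ belong to $L^2(Z)$. If $\beta=\infty$, then $\hat b_1$ is supported in $s\le0$ and $\hat b_2$ in $s\ge0$. If $\beta<\infty$, then $e^{\beta s/2}\hat b_1$ and $e^{-\beta s/2}\hat b_2$ belong to $L^2(Z)$, and*
$$
1-\chi_2-\hat b_2=\zeta e^{\beta s}(\chi_1/q_0+\hat b_1). \tag{10}
$$

*Proof.* Fix $\omega$ and let $\Omega=\{-\beta<\operatorname{Im}w<0\}$. Let $U$ be the Poisson integral on $\Omega$ with boundary value $-\frac12\log Q(r)$ at $r\in\mathbb R$ and, if $\beta<\infty$, with value $+\frac12\log Q(r)$ at $r-i\beta$. Comparison with the nonnegative harmonic function $\log|w-i|$ gives $|U(w)|\le C+C\log|w-i|$.

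Let $V$ be the harmonic conjugate of $U$. The boundary data are locally Lipschitz. By Privalov's theorem on the Hölder continuity of conjugate functions, $U+iV$ is locally Hölder of order $3/4$ on $\overline\Omega$. Normalize by $V(0)=0$. These bounds are uniform in $\omega$, and $V$ depends continuously on $\omega$. The reflection $w\mapsto-\bar w$ gives the stated antisymmetry.

Put $\Phi=e^{U+iV}$. Both $\Phi$ and $1/\Phi$ grow at most polynomially. Define holomorphic functions on $\Omega$ and on its mirror image $\{0<\operatorname{Im}w<\beta\}$, respectively, by
$$
g(w)=q_0^{-1/2}\Phi(w)g_0(w),\qquad g^\sharp(w)=-q_0^{-1/2}g_0(w)\big/\overline{\Phi(\bar w)} .
$$
On $\mathbb R\setminus\{0\}$, $g$ is the function in the statement and $g^\sharp=-Qg$. Near zero,
$$
g(w)=\frac1{2\pi iq_0w}+O(|w|^{-1/4}),\qquad g^\sharp(w)=-\frac1{2\pi iw}+O(|w|^{-1/4}).
$$
As distributions, the inverse transforms of $\chi_1$ and $1-\chi_2$ differ by continuous functions from $1/(2\pi i(r-i0))$ and $-1/(2\pi i(r+i0))$. Hence $b_1,b_2=O(|r|^{-1/4})$ near zero, and the distributional boundary values satisfy
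$$
\widehat{g(\cdot-i0)}=\chi_1/q_0+\hat b_1,\qquad\widehat{g^\sharp(\cdot+i0)}=1-\chi_2-\hat b_2 . \tag{11}
$$
At infinity, $\sqrt Q\,|g|=O(1/|r|)$ and the $\check\chi_l$ decay rapidly. This proves the first claim.

Let $\beta=\infty$. A holomorphic function of tempered growth in the lower half-plane has a boundary value with spectrum in $s\le0$, and in the upper half-plane the spectrum is in $s\ge0$. The support claims therefore follow from (11).

Let $\beta<\infty$. Under reflection in the midline of $\Omega$, $U$ is odd and $V$ is even. Thus $\Phi(w-i\beta)=1/\overline{\Phi(\bar w)}$. Also $\zeta g_0(w-i\beta)=-g_0(w)$, so $g^\sharp(w)=\zeta g(w-i\beta)$. Shifting the contour across $\Omega$ in (11) gives (10).

In this case $g_0$ decays exponentially, so $b_1,b_2\in L^2(Z)$. On $s>0$, (10) shows that $e^{\beta s/2}\hat b_1=\zeta^{-1}e^{-\beta s/2}(1-\chi_2-\hat b_2)$ is square integrable. On $s<0$, it shows the same for $e^{-\beta s/2}\hat b_2$. On the remaining half-lines the weights are at most one. ∎

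### A.4 Case (H)

**Smooth approximation.** Fix $\tau>0$. There are $m_1,m_2\in C_c^\infty(Z)$ with
$$
\|Q^{1/2}(\check m_1-b_1)\|_2+\|Q^{-1/2}(\check m_2-b_2)\|_2\le\tau \tag{12}
$$
and the following additional property. If $\beta=\infty$, they are supported in $s\le0$ and $s\ge0$, respectively. If $\beta<\infty$, then
$$
\|e^{\beta s/2}(m_1-\hat b_1)\|_2+\|e^{-\beta s/2}(m_2-\hat b_2)\|_2\le\tau. \tag{13}
$$

To construct them, convolve $\hat b_1$ and $\hat b_2$ with smooth approximate identities supported in small intervals to the left and right of zero, respectively. This preserves the support conditions. It converges in (12) by dominated convergence, and in (13) by continuity of translations. It multiplies $b_l$ by a Schwartz function, so the new $\hat b_l$ lie in $L^2(S^{d-1};H^N(\mathbb R))$ for every Sobolev order $N$. For $N\ge m_0/2$, this norm dominates both norms in (12). Now cut off smoothly at large $|s|$ and mollify in $\omega$.

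We apply Lemma A1 to the Schwartz functions
$$
\tilde f=L_R\big(\chi_1/q_\lambda(0)+m_1\big),\qquad\tilde w=L_R(\chi_2+m_2).
$$

**First term.** We have
$$
q_\lambda\tilde f-\tilde w=\Big(\frac{q_\lambda}{q_\lambda(0)}-1\Big)L_R\chi_1+L_R(\chi_1-\chi_2-m_2)+q_\lambda L_Rm_1 .
$$
The Lipschitz condition cancels the factor $1/r$ in Lemma A2. So this expression, divided by $R^{d'}\sqrt{q_\lambda}$, is dominated by a fixed $L^2$ function. Its difference from
$$
W_R\big[Q^{1/2}(\check\chi_1/q_0+\check m_1)-Q^{-1/2}(\check\chi_2+\check m_2)\big]
=W_R\big[Q^{1/2}(\check m_1-b_1)-Q^{-1/2}(\check m_2-b_2)\big]
$$
tends to zero pointwise, and hence in $L^2$. By (12), the first term in Lemma A1 is at most $(C\tau+o(1))R^{d'}$.

**Second term.** Put $a_R(s)=e^{\psi(R+s)-\psi(R)}$. The squared norm in the second term, divided by $R^{d-1}$, is
$$
\int_{S^{d-1}}\int_{-R}^\infty\Big|a_R^{-1/2}(1-\chi_2-m_2)-\zeta a_R^{1/2}\Big(\frac{\chi_1}{q_\lambda(0)}+m_1\Big)\Big|^2\Big(1+\frac sR\Big)^{d-1}ds\,d\omega .
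$$
Since $\beta>0$, we have $a_R(s)\le Ce^{cs}$ for $s\le0$ and $a_R(s)^{-1}\le e^{-cs}$ for $s\ge0$.

If $\beta=\infty$, then $a_R\to0$ on $s<0$ and $a_R\to\infty$ on $s>0$. The support conditions and dominated convergence show that the integral tends to zero. If $\beta<\infty$, then $a_R\to e^{\beta s}$ locally uniformly. Dominated convergence, (10) and (13) show that the limit is at most $\tau^2$.

**Conclusion.** We have shown that $\limsup R^{-d'}\|\sqrt{q_\lambda}(f_\lambda^\zeta-\tilde f)\|_2\le C\tau$. Apply Lemma A2 to $m_1$, use (12), and let $\tau\to0$. This gives
$$
R^{-d'}\sqrt{q_\lambda}\,\Big(f_\lambda^\zeta-\frac{L_R\chi_1}{q_\lambda(0)}\Big)-W_R(\sqrt Q\,b_1)\to0\quad\text{in }L^2 .
$$
By Lemma A2, $R^{-d'}\sqrt{q_\lambda}\,L_R\chi_1/q_\lambda(0)-W_R(\sqrt Q\,\check\chi_1/q_0)$ is an error of the type $e'_\lambda$. Therefore $R^{-d'}\sqrt{q_0q_\lambda}\,f_\lambda^\zeta$ equals $W_R(g_0e^{iV})$ up to the permitted errors.

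On the real line $g_0$ is purely imaginary, and $i(g_0(r)-g_0(-r))=(2\pi r)^{d'}A(r)$ for both values of $\zeta$. The antisymmetry of $V$ now gives
$$
\operatorname{Re}W_R(g_0e^{iV})(r\omega)=A(r)\sin\big(\Theta+V(\omega,r)\big),
$$
which is (3).

### A.5 Case (G)

Here we center $q$ at zero and keep $y$ arbitrary. Let $k(z,z')=\exp(-|z-z'|^2/(2\sigma_k^2))$. Mehler's formula for $H=-\Delta+c_1^2|z|^2$ is
$$
e^{-tH}(z,z')=\Big(\frac{c_1}{2\pi\sinh2c_1t}\Big)^{d/2}\exp\Big(-\frac{c_1\tanh c_1t}2(|z|^2+|z'|^2)-\frac{c_1|z-z'|^2}{2\sinh2c_1t}\Big).
$$
Choose $c_1,t_0$ with $\sinh c_1t_0=\sigma_k/(2\sigma)$ and $c_1\tanh c_1t_0=1/(2\sigma^2)$. Then $\sqrt{q(z)q(z')}\,k(z,z')=c_2e^{-t_0H}(z,z')$ for some $c_2>0$. Define $R$ by $\lambda=c_2e^{-t_0R^2}$.

Let $(E_l,h_l)$ be the eigenpairs of $H$, and write $F(H)\delta_y=\sum_lF(E_l)h_l(y)h_l$. Then
$$
\sqrt{q(y)q}\,f_\lambda^\zeta=\big(1+\zeta e^{t_0(H-R^2)}\big)^{-1}\delta_y,\qquad
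\sqrt{q(y)q}\,f_\lambda=\Psi_R(H)\delta_y, \tag{14}
$$
where $\Psi_R(E)=(1+e^{\kappa t_0(E-R^2)})^{-1}$. Put $H_0=-\Delta$.

**Lemma A4.** *Let $\chi$ be smooth, constant near $-\infty$, and zero near $+\infty$. Then*
$$
\|\chi(\sqrt H-R)\delta_y-\chi(\sqrt{H_0}-R)\delta_y\|_2=O(R^{d/2-1}).
$$

*Proof.* Put $u=e^{-H/R^2}\delta_y$ and $u_0=e^{-H_0/R^2}\delta_y$. Positivity of the potential and Mehler's formula give $0\le u_0-u\le CR^{-2}(1+|z|^2)u_0$. Hence $\|u-u_0\|_2=O(R^{d/2-2})$.

Let $F(E)=\chi(\sqrt E-R)e^{E/R^2}$ for $E\ge0$. Extend it to $E<0$ as $\chi(-\infty)e^{E/R^2}$ times a fixed smooth cutoff in $E/R^2$. The difference in the lemma is $F(H)u-F(H_0)u_0$. The function $F$ is uniformly bounded, and $\|F^{(l)}\|_1\le C_lR^{1-l}$ for $l\ge1$. Thus $|t\hat F(t)|\le C(1+R|t|)^{-4}$.

The function $|e^{isH_0}u_0|^2$ is $O(R^d)$ times a Gaussian density centered at $y$ with covariance $(R^{-2}+R^2s^2)I_d$. Duhamel's formula therefore gives
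$$
\|(e^{itH}-e^{itH_0})u_0\|_2\le C|t|(1+R|t|)^2R^{d/2}.
$$
Integrating against $|\hat F(t)|$ yields $\|(F(H)-F(H_0))u_0\|_2\le CR^{d/2-1}$. ∎

Fix $\tau>0$. Take smooth $\chi,\chi_0$ with values in $[0,1]$ as follows. The function $\chi$ equals $1$ for $s\le-\tau$ and $0$ for $s\ge\tau$. The function $\chi_0$ equals $1$ on $[-\tau,\tau]$ and vanishes outside $[-2\tau,2\tau]$. For large $R$ and all $E\ge0$,
$$
|\Psi_R(E)-\chi(\sqrt E-R)|\le\chi_0(\sqrt E-R)+Ce^{-c\tau R}e^{-E/R^2}.
$$
By Plancherel's theorem, both $\chi_0(\sqrt{H_0}-R)\delta_y$ and $\chi(\sqrt{H_0}-R)\delta_y-\mathcal D_R(\cdot-y)$ have norm at most $C\sqrt\tau R^{d'}$. Apply Lemma A4 to $\chi$ and $\chi_0$, and then let $\tau\to0$. We obtain
$$
\|\Psi_R(H)\delta_y-\mathcal D_R(\cdot-y)\|_2=o(R^{d'}).
$$
Now (8) and (14) give (3). ∎

## B Proof of Theorem 2

We use the following averaging fact. If $F$ is continuous and $2\pi$-periodic with mean $\bar F$, $u\in L^1$, and $\phi$ is measurable, then
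$$
\int u(z)F\big(R|z-y|+\phi(z)\big)\,dz\to\bar F\int u . \tag{15}
$$
For trigonometric polynomials this is the Riemann–Lebesgue lemma in the radial variable. The general case follows by uniform approximation.

### B.1 Analytic kernels

Let $u_\lambda$ be the left side of (3). The measure $(f_\lambda)_\pm^\alpha q_\lambda$ is a constant multiple of $(u_\lambda)_\pm^\alpha q_\lambda^{1-\alpha/2}$. Hölder's inequality gives $\int|e|^\alpha q_\lambda^{1-\alpha/2}\le\|e\|_2^\alpha$ for every $e$.

On $\{r>\tau\}$, both errors in (3) tend to zero in $L^2$, and $A$ is square integrable. Also $q_\lambda\to q$ in $L^1$ by Scheffé's lemma. Hence (15) gives, for bounded measurable $\varphi$,
$$
\int_{r>\tau}\varphi\,(u_\lambda)_\pm^\alpha\,q_\lambda^{1-\alpha/2}\to s_\alpha\int_{r>\tau}\varphi\,A^\alpha q^{1-\alpha/2},\qquad s_\alpha=\frac1{2\pi}\int_0^\pi\sin^\alpha t\,dt. \tag{16}
$$

Near $r=0$ we have $A(r)\asymp r^{-(d+1)/2}$. If $\alpha(d+1)/2<d$, the bound on $e'_\lambda$ and dominated convergence extend (16) to $\tau=0$. This proves convergence to (4). Since $s_1=1/\pi$, it also proves (5).

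If $\alpha(d+1)/2\ge d$, the right side of (16) with $\varphi=1$ tends to infinity as $\tau\to0$. The total mass therefore diverges, while the mass outside each ball around $y$ stays bounded. The normalized measures converge to $\delta_y$.

### B.2 Non-analytic kernels

Let $\beta=0$. Put $h=\psi'(R)$ and $\Gamma=h^{-1/2}R^{d'}$, so that $h\to0$ and $hR\to\infty$. We will prove that for every $\tau>0$ and every $l$,
$$
\|\sqrt{q_\lambda}\,f_\lambda\|_{L^2(r>\tau)}\le C_{l,\tau}\,h^l\,\Gamma,\qquad\int(f_\lambda)_+q_\lambda\ge c\,h^{d/2}\,\Gamma=c\,(hR)^{d'}. \tag{17}
$$
By Jensen's inequality, the $\alpha$-th powers of these bounds control the mass of $(f_\lambda)_+^\alpha q_\lambda$ on $\{r>\tau\}$ from above and its total mass from below. Taking $l>d/2$ then proves the theorem.

**The constant-density problem.** Put $q_*=q_\lambda(0)$, $B=(q_*+\zeta a)^{-1}$ and $f^0=\check B$. Write $\rho=|\xi|$ and $t=\psi(\rho)-\psi(R)$, so that $a=e^t$. Fix $\rho_0$ beyond which $\rho\psi'\ge1$.

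Assumption 1 gives $|(\log\psi')'|+1/\rho=o(\psi')$. Hence for every $\theta>0$ and $\rho\ge\rho_0$,
$$
|\log(\psi'(\rho)/h)|+|\log(\rho/R)|\le\theta|t|+C_\theta . \tag{18}
$$
The constant can be omitted when $\rho$ and $R$ are both sufficiently large. Taking $\rho=\rho_0$ shows that $\lambda=O(h^l)$ for every $l$.

For a multi-index $\gamma\neq0$, the chain rule gives $|\partial^\gamma B|\le C\psi'(\rho)^{|\gamma|}e^{-|t|}$ on $\rho\ge\rho_0$, and $|\partial^\gamma B|\le C\lambda$ on $\rho\le\rho_0$. Using (18) and changing variables from $\rho$ to $t$, we get
$$
\|\partial^\gamma B\|_\infty\le Ch^{|\gamma|},\qquad\|\partial^\gamma B\|_2\le Ch^{|\gamma|}\Gamma. \tag{19}
$$

**Upper bound.** Let $\tilde q=\max(q_\lambda,q_*/2)$ and $J=\tilde q-q_*$. Then $|J|\le C\min(1,|z|)$. On $L^2$, the operator $I+B(D)J$ has inverse $I-(\tilde q+\zeta a(D))^{-1}J$. This inverse is uniformly bounded, since $\operatorname{Re}(\tilde q+\zeta a(D))\ge q_*/2$.

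Define $\tilde f=(I+B(D)J)^{-1}f^0$ and $N_l=\||z|^l\tilde f\|_2$. Each $N_l$ is finite, because by (19) the map
$$
\eta\mapsto e^{i\eta\cdot z}\tilde f=(I+B(D-\eta)J)^{-1}e^{i\eta\cdot z}f^0
$$
is smooth from $\mathbb R^d$ to $L^2$. The Leibniz rule gives
$$
(I+B(D)J)\,z^\gamma\tilde f=z^\gamma f^0-\sum_{0\neq\gamma'\le\gamma}\binom\gamma{\gamma'}i^{|\gamma'|}(\partial^{\gamma'}B)(D)\,Jz^{\gamma-\gamma'}\tilde f .
$$
With (19) and $|J|\le C|z|$, this yields
$$
N_l\le C_l\Big(h^l\Gamma+\sum_{j=1}^lh^jN_{l-j+1}\Big),\qquad l\ge1 .
$$
For small $h$ the term $j=1$ can be absorbed into the left side. Induction then gives $N_l\le C_lh^l\Gamma$.

The identity $\hat{\tilde f}=B(1-\widehat{J\tilde f})$ shows that $\tilde f\in\mathcal H$. It also shows that the second term of Lemma A1 vanishes for $\tilde w=\tilde q\tilde f$. Since $\tilde q=q_\lambda$ on a fixed ball around zero, the first term is at most $CN_l$ for all large $l$. Thus
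$$
\|f_\lambda^\zeta-\tilde f\|_*\le C_lh^l\Gamma\quad\text{for every }l. \tag{20}
$$
Together with the bound on $N_l$, this proves the first part of (17).

**Lower bound.** Let $\mathcal A=\{h\le|z|\le2h\}$. We have $\|\tilde f-f^0\|_2\le CN_1\le Ch\Gamma$. By (20),
$$
\|f_\lambda^\zeta-f^0\|_{L^1(\mathcal A)}\le Ch^{d/2+1}\Gamma=o\big((hR)^{d'}\big). \tag{21}
$$

Next write $\operatorname{Re}f^0=\int_0^\infty\mathcal D_\rho\,(-\partial_\rho\operatorname{Re}B)\,d\rho$. The range $\rho\le\rho_0$ contributes $O(\lambda)$. On the rest, change variables to $t$. The weight becomes $1/q_*$ times the logistic density with location $\log q_*$ and scale $1/\kappa$.

For fixed $t$, (18) without its constant gives $\rho/R\to1$ and $h(\rho-R)\to t$. Also $h^d\mathcal D_\rho(hx)=\mathcal D_{h\rho}(x)$. We apply (8), with domination supplied by (18). Boundedly and pointwise on $1\le|x|\le2$,
$$
h^d(hR)^{-d'}\operatorname{Re}f^0(hx)=\tilde A(|x|)\sin\big(hR|x|+\tilde\phi(x)\big)+o(1),
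$$
where $\tilde A$ and $\tilde\phi$ do not depend on $\lambda$. We have $\tilde A>0$, because the logistic characteristic function has no real zeros. By (15), $\int_{\mathcal A}(\operatorname{Re}f^0)_+\ge c(hR)^{d'}$. With (21), this proves the second part of (17). ∎

## C Proof of Theorem 3

**An a priori bound.** Uniformly over $\mathcal Q$, and also in case (G),
$$
\|f_\lambda^\zeta\|_*\le CR^{d/2}. \tag{22}
$$
For $\mathcal Q$, use Lemma A1 with $\tilde f=0$ and $\tilde w(z)=R^dw_0(Rz)$, where $\hat w_0\in C_c^\infty$ equals one on the unit ball. Both terms are $O(R^{d/2})$, since $\rho\psi'\to\infty$ implies $a(\xi)\ge(|\xi|/R)^{d+1}$ for $|\xi|\ge R$. In case (G), (9) and (14) give
$$
\|f_\lambda^\zeta\|_*^2\le\sqrt2\,|f_\lambda^\zeta(y)|\le Ce^{-H/R^2}(y,y)\le CR^d .
$$
In all cases $R$ grows more slowly than every power of $1/\lambda$. So $\tau_n:=\eta_n/\lambda_n$ satisfies $\tau_nR^d\to0$.

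Fix $t$. Given the examples and the earlier weights, the predicted particles are i.i.d. with a density $v_n$ with respect to $P_X$. Here $v_n=v$ if $t=1$, and $v_n=\int K(x,\cdot)\,\pi_{t-1,n}(dx)$ otherwise. By Assumption 3, $\|v_n\|_{\mathcal H_{\mathcal X}}\le C$. The density $q_n=\int p(\cdot\,|x)v_n(x)\,dP_X(x)$ belongs to $\mathcal Q$, or is the fixed Gaussian density. Below, $f_\lambda$ and $\|\cdot\|_*$ refer to $q_n$.

**First-stage weights.** Let $C_X$ and $C_{X,n}$ be the true and empirical uncentered covariance operators on $\mathcal H_{\mathcal X}$. Before any positive part is taken, $n\mu_j=\tilde v(X_j)$ with $\tilde v=(C_{X,n}+\varepsilon_n)^{-1}\hat m_\pi$.

Both $\|\hat m_\pi-C_Xv_n\|$ and $\|C_{X,n}-C_X\|$ are $O_p(n^{-1/2})$. Moreover,
$$
\tilde v-v_n=(C_{X,n}+\varepsilon_n)^{-1}\big(\hat m_\pi-C_{X,n}v_n-\varepsilon_nv_n\big).
$$
Since $\|C_{X,n}^{1/2}(C_{X,n}+\varepsilon_n)^{-1}\|\le\varepsilon_n^{-1/2}$, it follows that
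$$
\sum_j|\mu_j-v_n(X_j)/n|\le\|C_{X,n}^{1/2}(\tilde v-v_n)\|=O_p(\eta_n). \tag{23}
$$
Taking positive parts of the $\mu_j$ can only reduce the left side.

**Second-stage weights.** The empirical mean of $k_{\mathcal X}(\cdot,X_j)\otimes k(\cdot,Y_j)\otimes k(\cdot,Y_j)$ is within $O_p(n^{-1/2})$ of its expectation. Pairing the first factor with $v_n$ and using (23), we obtain $\|C_n-C_{q_n}\|=O_p(\eta_n)$.

We have $(C_{q_n}+\zeta\lambda)(f_n^\zeta-f_\lambda^\zeta)=(C_{q_n}-C_n)f_n^\zeta$. By (9), $\|f_n^\zeta-f_\lambda^\zeta\|_*\le O_p(\tau_n)\|f_n^\zeta\|_*$. With (22), this gives
$$
\|f_n\|_*=O_p(R^{d/2}),\qquad\|f_n-f_\lambda\|_*=O_p(\tau_nR^{d/2}). \tag{24}
$$
In particular, $\|f_n\|_\infty^\alpha\le C\|f_n\|_{\mathcal H}^\alpha=O_p(R^d/\lambda_n)$.

**Truncated sums.** Consider $T_n(\varphi)=\sum_j(w_j)_+|f_n(Y_j)|^{\alpha-1}\varphi(X_j)$, so that $\int\varphi\,d\pi_{t,n}=T_n(\varphi)/T_n(1)$ whenever $T_n(1)>0$. We make three replacements, each with error $O_p(\tau_nR^d)$.

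1. Replace $\mu_j$ by $v_n(X_j)/n$ in $w_j=\mu_jf_n(Y_j)$. The error is bounded by $\|\varphi\|_\infty\|f_n\|_\infty^\alpha$ times (23).
2. Replace the sample average by its expectation, holding $v_n$ and $f_n$ fixed. Consider the functions $\varphi(x)v'(x)u(z)_+^\alpha$ with $\|v'\|_{\mathcal H_{\mathcal X}}\le C$ and $\|u\|_{\mathcal H}\le1$. Balls in an RKHS with bounded kernel have Rademacher complexity $O(n^{-1/2})$, and Lipschitz contraction preserves this order (Bartlett and Mendelson, 2002). Products are handled by $4ab=(a+b)^2-(a-b)^2$. So this class has uniform deviation $O_p(n^{-1/2})$. By homogeneity, the error is $O_p(n^{-1/2})\|f_n\|_{\mathcal H}^\alpha$.
3. Replace $f_n$ by $f_\lambda$. The error is at most $C\|f_n-f_\lambda\|_*(\|f_n\|_*+\|f_\lambda\|_*)^{\alpha-1}$, which is controlled by (24).

Therefore
$$
T_n(\varphi)=\int\bar\varphi_n\,(f_\lambda)_+^\alpha\,q_n\,dz+o_p(1),\qquad\bar\varphi_n(z)=\frac{\int\varphi(x)p(z|x)v_n(x)\,dP_X(x)}{q_n(z)}. \tag{25}
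$$

**Induction over time.** Suppose that $v_n\to d\pi_t/dP_X$ in $L^1(P_X)$ in probability, which is trivial for $t=1$. Every subsequence has a further subsequence along which this holds almost surely. Along it, $q_n\to q_{\pi_t}$ uniformly. Also $\bar\varphi_n$ converges boundedly and locally uniformly to the continuous function $\bar\varphi(z)=\int\varphi\,d\pi_t(\cdot\,|z)$.

Theorem 2 and (25) now give $\int\varphi\,d\pi_{t,n}\to\int\varphi\,d\pi_t^\dagger$ in probability. Taking $\varphi=K(\cdot,x')$ shows that the next density converges in probability at every $x'$. These densities are uniformly bounded, so they converge in $L^1(P_X)$ in probability. This completes the induction. ∎

**Signed weights in Section 6.** The same three replacements apply to $\sum_jw_j\varphi(X_j)$. By (14), this sum equals
$$
q(y)^{-1/2}\big(\Psi_R(H)(\sqrt q\,\bar\varphi)\big)(y)+o_p(1).
$$
In the Gaussian model $\bar\varphi$ has bounded derivatives of all orders, so $\sqrt q\,\bar\varphi$ is a Schwartz function. Its Hermite series converges absolutely, and $\Psi_R\to1$ boundedly. The sum therefore converges in probability to the true posterior expectation $\bar\varphi(y)$.
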